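# Private All-Reduce: The Optimal Linear Rate on Undirected Networks, and a Nonlinear Gain under Collusion

Claude

*Autonomous unpublished manuscript*

## Abstract

The nodes of a network hold vectors of length $d$. All must learn the sum, and honest-but-curious coalitions must learn nothing more. The usual protocols add and subtract noise, so they are linear. We determine the least communication cost of linear protocols with a fixed schedule, up to a term independent of $d$, for all undirected networks, link costs and families of coalitions. Per coordinate, it is the value of an explicit linear program plus the cost of a minimum spanning tree.

We then show that linear protocols are not always optimal. Over any prime field of size at least 5, on a network of 16 nodes with prescribed coalitions, a perfectly private protocol costs $5d+4$, while linear ones need $6d$. For each $t\ge13$, another network gives a smaller gap against all coalitions of at most $t$ nodes, over large prime fields. Both networks have some free links. We leave open whether a gap exists without collusion.

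**Keywords:** secure summation, all-reduce, decentralized learning, communication lower bounds, nonlinear codes.

## Introduction

Distributed training repeats one operation many times: every node computes a gradient, and every node must obtain the sum. This operation is called all-reduce. When the gradients are sensitive, the nodes would also like the exchange to reveal only its result.

Berthier [2, Section 5.4] calls this requirement *poor man's privacy*. She observes that on a ring, without collusion, it can be met at low cost by adding and subtracting large noise. She proposes the extension to arbitrary topologies as a research direction. We ask how cheap this approach can be on a given network, and whether another approach can be cheaper.

A natural design first computes the sum privately at one node, then broadcasts it. One could hope to save communication by using the same messages for both tasks. Our main lower bound says that no linear protocol can do so. Our constructions say that a nonlinear protocol sometimes can, when nodes collude.

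We first define the problem and recall earlier work. Next we prove the lower bound and show that it gives the optimal linear rate. Finally, we build two networks where this rate is beaten. Starred sections contain our contributions, and the longer verifications are in the appendix.

## 1 Private All-Reduce

### 1.1 Definition

The network is a connected graph $G=(V,E)$ with $n$ nodes. Sending one symbol of a field $\mathbb F$ over a link $e$, in either direction, costs $c_e\ge0$. A link of cost zero is *free*. Node $v$ has an input $x_v\in\mathbb F^d$ and its own independent randomness $\eta_v$. No keys are shared in advance. We write $x(U)=\sum_{v\in U}x_v$ and $S=x(V)$.

A *protocol* is a fixed sequence of messages, each with a prescribed sender and an adjacent receiver. A message is one symbol, computed from the sender's input, randomness and previously received symbols. Every node must always output $S$.

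We fix a family $\mathcal T$ of proper subsets of $V$, the *coalitions*, with $\emptyset\in\mathcal T$. All nodes follow the protocol. The *view* of a coalition consists of the inputs, randomness and received symbols of its members. In the setting of [2], the nonempty coalitions are the single nodes.

**Definition 1.1 (Privacy).** *Let $\mathbb F$ and the randomness be finite. A protocol is private if, for every $T\in\mathcal T$, the law of the view of $T$ depends on $x$ only through $x_T$ and $S$.*

### 1.2 Linear Protocols

A protocol is *linear* if each $\eta_v$ is a vector of independent uniform symbols, and all messages and outputs are linear functions. These functions may mix the $d$ coordinates. Let

$$\mathcal Z_T=\{x:\ x_T=0,\ x(V)=0\}.$$

The view is uniform on a coset of a fixed subspace. Hence privacy is equivalent to the following condition:

$$\text{for all }T\in\mathcal T\text{ and }x\in\mathcal Z_T,\text{ some }\eta\text{ makes the view of }T\text{ zero.}\tag{1}$$

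Over $\mathbb R$, we use noise $\mathcal N(0,\sigma^2I)$ and take (1) as the definition of privacy. If (1) holds, inputs whose difference is in $\mathcal Z_T$ give views with Rényi divergence $O(\alpha/\sigma^2)$ at order $\alpha$. If it fails, two such inputs give views with disjoint supports for every $\sigma$. So (1) describes exactly the protocols that become private under arbitrarily large noise.

**A simple example.** Let $\mathbb F$ be finite. Take a connected spanning subgraph $H$, and a spanning tree of $H$ with root $r$. On each link of $H$ outside the tree, one end sends a uniform vector. Then, starting from the leaves, each $v\ne r$ sends its parent the vector that makes its net outflow equal to $x_v$. The root obtains $S$, and each link of $H$ carries one vector. We call this the *flow protocol*.

**Lemma 1.1 (Leakage of the flow protocol).** *The law of the view of $T$ depends only on $x_T$ and the sums of $x$ over the components of $H-T$.*

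*Proof.* The transcript is uniform among the flows with net outflow $x_v$ at each $v\neq r$. Suppose that $x'-x$ vanishes on $T$ and sums to zero on each component. Then it is the net outflow of a flow supported on $H-T$. Adding this flow is a bijection between the transcripts for $x$ and $x'$ that preserves the view. □

On a ring, the flow protocol followed by a broadcast sends $(2n-1)d$ symbols.

### 1.3 Earlier Approaches

Chor and Kushilevitz [4] showed that one private addition on a complete network takes about $n(t+1)/2$ messages against $t$ colluders. Bläser et al. [3] studied feasibility and randomness on incomplete networks. For long vectors, Zhao and Sun [13] determined key sizes when users send to a server, and Sun [11] studies interactive secure summation. Spanning tree packings govern the related problem of key agreement [7].

Zhou and Sun [14] study all-reduce without privacy, with a separate capacity in each direction. They leave open whether reducing and then broadcasting is optimal in that model. To our knowledge, no earlier lower bound adds the cost of privacy to the cost of delivering the sum on a general network.

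Linear codes are known to be insufficient for some directed network coding problems [5], including the computation of sums [8]. Those constructions use one-way links and separate sources, relays and terminals. Here every link is two-way, and every node both contributes to the sum and learns it.

## 2 The Cost of Linear Protocols*

### 2.1 Statement

For a partition $\mathcal P$ of $V\setminus T$, let $E(\mathcal P)$ be the set of links joining two different parts. Define

$$\Lambda=\min\Big\{\sum_e c_ea_e:\ a\ge0,\ \sum_{e\in E(\mathcal P)}a_e\ge|\mathcal P|-1\ \text{ for all }T\in\mathcal T\text{ and partitions }\mathcal P\text{ of }V\setminus T\Big\}.$$

Let $\mathrm{MST}$ be the least cost of a spanning tree of $G$. We regard the messages of a protocol as the edges of a multigraph on $V$.

**Theorem 2.1 (Two kinds of messages).** *Let $\mathbb F$ be finite or $\mathbb R$. The messages of any private linear protocol can be coloured blue and red so that:*

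1. *the blue messages form $d$ disjoint spanning trees;*
2. *for every $T\in\mathcal T$ and every partition $\mathcal P$ of $V\setminus T$, at least $(|\mathcal P|-1)d$ red messages join different parts.*

The same colouring works for all coalitions, and the protocol need not run in two phases.

**Theorem 2.2 (Optimal linear rate).** *Let $\mathbb F$ be finite or $\mathbb R$. If some $G-T$ with $T\in\mathcal T$ is disconnected, no linear protocol is private. Otherwise, the least cost of a private linear protocol lies between*

$$(\Lambda+\mathrm{MST})\,d\qquad\text{and}\qquad(\Lambda+\mathrm{MST})\,d+C,$$

*where $C$ does not depend on $d$.*

The impossibility and the lower bound follow from Theorem 2.1. Indeed, the red traffic divided by $d$ is feasible for the linear program, and each blue tree costs at least $\mathrm{MST}$.

### 2.2 Measuring Disagreement

To find the blue messages, we corrupt the transmissions and look at which errors make the outputs disagree. Correctness and (1) are preserved when the field is extended, so we may assume $|\mathbb F|\ge n$.

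Let $\mathcal M$ be the set of messages, and let $\pi_j(\omega)$ be the value of message $j$ on $\omega=(x,\eta)$. Given errors $\xi\in\mathbb F^{\mathcal M}$, run the protocol with $\xi_j$ added to message $j$ in transit. By linearity, node $v$ outputs $S+G_v\xi$ for some matrix $G_v$.

Let $\Gamma\xi$ be the tuple of outputs, taken modulo constant tuples. It is linear in $\xi$ and does not depend on $\omega$. For $A\subseteq\mathcal M$, let $\operatorname{rk}(A)$ be the rank of $\Gamma$ on the errors supported in $A$.

We use a version of the standard cut-and-paste argument.

**Lemma 2.3 (Gluing).** *Partition $V$, and choose a full assignment $\omega^K$ for each part $K$. Give each node of $K$ its input and randomness from $\omega^K$. For a message $j$ from $K$ to $K'$, set*

$$\xi_j=\pi_j(\omega^{K'})-\pi_j(\omega^K).$$

*Then each node of $K$ receives and outputs the same values as in the error-free run on $\omega^K$.*

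*Proof.* By induction on $j$, the sender transmits $\pi_j(\omega^K)$, so the receiver gets $\pi_j(\omega^{K'})$. □

Correctness forces many errors to cause disagreement.

**Lemma 2.4.** *Let $A$ be the set of messages between different parts of a partition $\mathcal P$ of $V$. Then $\operatorname{rk}(A)\ge(|\mathcal P|-1)d$.*

*Proof.* Glue runs with arbitrary sums $s_K\in\mathbb F^d$. The errors are supported in $A$, and the nodes of $K$ output $s_K$. Modulo constants, these tuples form a space of dimension $(|\mathcal P|-1)d$. □

Privacy forces many errors to cause none.

**Lemma 2.5.** *Let $T\in\mathcal T$, and let $A$ be the set of messages between different parts of a partition $\mathcal P$ of $V\setminus T$. Then $\operatorname{rk}(A)\le|A|-(|\mathcal P|-1)d$.*

*Proof.* Let $W$ be the space of assignments $\omega$ for which $S=0$ and the view of $T$ is zero. On $W$, every message sent or received by $T$ vanishes.

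Take $\omega\in W$ and scalars $\lambda_K$. Glue the runs $\lambda_K\omega$ on the parts $K\in\mathcal P$ with the zero run on $T$. All nodes output zero. The errors vanish outside $A$, and for $j\in A$ from $K$ to $K'$,

$$\xi_j=(\lambda_{K'}-\lambda_K)\,\pi_j(\omega).\tag{2}$$

First choose distinct scalars. Then (2) is an invertible rescaling of $\pi_A(\omega)=(\pi_j(\omega))_{j\in A}$, and it lies in the kernel of $\Gamma$. Thus

$$|A|-\operatorname{rk}(A)\ge\dim\pi_A(W).$$

Next suppose that $\pi_A(\omega)=0$. Choose $\lambda_K=1$ for one part and zero for the others. The glued run has no errors, has sum $x(K)$, and outputs zero. Hence $x(K)=0$.

So on $W$, the map $\omega\mapsto(x(K))_{K\in\mathcal P}$ factors through $\pi_A$. By (1), its image contains all tuples with zero sum. Therefore $\dim\pi_A(W)\ge(|\mathcal P|-1)d$. □

### 2.3 Separating Delivery from Masking

We need two classical results [9, Chapters 41 and 42].

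- **Matroid intersection.** Matroids on $\mathcal M$ with rank functions $r_1,r_2$ have a common independent set of size $\min_{A}\big(r_1(\mathcal M\setminus A)+r_2(A)\big)$.
- **Matroid union.** The unions of $d$ forests are the independent sets of a matroid. Its rank function is $r_2(A)=\min_{A'\subseteq A}\big(|A\setminus A'|+d(n-k(A'))\big)$, where $k(A')$ is the number of components of $(V,A')$.

*Proof of Theorem 2.1.* Take $r_1=\operatorname{rk}$. For $A'\subseteq A$, apply Lemma 2.4 to the components of $(V,A')$:

$$\operatorname{rk}(\mathcal M\setminus A)+|A\setminus A'|\ge\operatorname{rk}(\mathcal M\setminus A')\ge(k(A')-1)d.$$

Hence $r_1(\mathcal M\setminus A)+r_2(A)\ge(n-1)d$ for every $A$. Colour blue a common independent set $\mathcal B$ of size $(n-1)d$, and colour the other messages red. A union of $d$ forests of this size consists of $d$ disjoint spanning trees.

For $A$ as in Lemma 2.5, independence gives $|\mathcal B\cap A|\le\operatorname{rk}(A)$. Thus $|A\setminus\mathcal B|\ge(|\mathcal P|-1)d$. □

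### 2.4 Tightness and Comparison of Topologies

The matching protocol is in Appendix A.1. It sums blocks of coordinates along trees, masks each block with the messages of the previous one, and broadcasts the result. It uses generic zero-sum masks as in [13], and the relation between tree packings and generic rank found in [12, 6]. Its role here is to certify that the lower bound is tight.

| Network | Largest coalition | $\Lambda+\mathrm{MST}$ |
|---|---|---|
| $k$-regular and $k$-edge-connected, $n\ge3$ | $1$ | $2n-1$ |
| complete | $t\le n-2$ | $\frac{n(n-1)}{n-t}+n-1$ |
| $K_{2,n-2}$, $n\ge4$ | $1$ | $3n-5$ |

Table 1: Optimal linear cost per coordinate, with unit link costs and all coalitions up to the stated size.

To check the table, average the constraints for partitions into single nodes over all $|T|=t$. This gives $\Lambda\ge n(n-1)/(n-t)$ on every graph. The constant vectors $a=2/k$ and $a=2/(n-t)$ attain this bound in the first two rows. In the third row, each link becomes a bridge after one node is deleted, so $a=1$ is optimal.

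For the complete graph with $n=5$ and $t=2$, we get $\Lambda=20/3$, the cost of a summation scheme in [11]. Without collusion, no topology allows a linear protocol to send fewer symbols than the ring. Some graphs with no spanning ring, such as the Petersen graph, reach the same rate.

## 3 Nonlinear Protocols Can Be Cheaper*

### 3.1 Motivation

Call a link *critical* if it is a bridge of $G-T$ for some $T\in\mathcal T$. Suppose that all links of a cut are critical and carry exactly $d$ symbols each. By Lemma 2.5, errors on any one of them cause no disagreement. By linearity, errors on all of them cause none either, which contradicts Lemma 2.4.

An error-correcting decoder escapes this argument. Changing any one symbol of a codeword leaves its output unchanged, yet the output depends on the codeword. We will send the sum across the cut in this form, and reuse each transmitted symbol as a secret key. From now on, $\mathbb F=\mathbb F_q$ with $q\ge5$ prime.

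### 3.2 Decoding without Exposing the Shares

Four nodes $b_1,\dots,b_4$ hold shares $h_i=\rho+is$ of a symbol $s$, as in Shamir's scheme [10]. A node $z$ must learn $s$, with the help of a node $o$.

**Lemma 3.1 (Decoder).** *There is a procedure in which $o$ sends each $b_i$ a random table, and each $b_i$ sends $z$ one reply, such that:*

1. *the tables are generated independently of $(\rho,s)$;*
2. *$z$ always recovers $s$;*
3. *for each $j$, the joint law of the table of $b_j$ and the replies of the other three nodes depends on $(\rho,s)$ only through $s$.*

The procedure applies the non-interactive secure computation technique of Beimel et al. [1] to a decoder that corrects one error. A full proof is in Appendix A.2.

### 3.3 Algorithm

Both examples use the following ingredients.

- A connected spanning subgraph $H$ with a bridge $pr$. All other links of $H$ are free.
- Nodes $o,z,b_1,\dots,b_4$ on the side of $p$, and four links $rb_i$ outside $H$. Tables and replies travel along fixed free paths.
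- A possibly empty set of further links, called *key links*.
- A block length $D$, a vector $g_e\in\mathbb F^D$ for each key link, and a $D\times m$ matrix $M$ with $m\le D$. Among the $g_e$ and the columns of $M$, any $D$ vectors are independent.

The inputs are padded with zeros and cut into blocks of length $D$.

**Algorithm 1: All-reduce with reused shares**

Initially, $r$ draws a uniform $\rho^0\in\mathbb F^m$ and sends $h_i^0=\rho^0$ to each $b_i$. Then, for each block $k=1,2,\dots$:

1. On each key link $e$, one end sends a uniform key $\kappa_e\in\mathbb F$. It adds $\kappa_eg_e$ to its input block, and the other end subtracts this vector.
2. Each $b_i$ adds $Mh_i^{k-1}$ to its block, and $r$ subtracts $\sum_iMh_i^{k-1}$.
3. The flow protocol on $H$ sums the masked blocks at $r$. Let $s^k$ be the first $m$ coordinates of the sum.
4. Node $r$ draws a uniform $\rho^k$ and sends $h_i^k=\rho^k+is^k$ to each $b_i$. Independent runs of the decoder, one per coordinate, give $s^k$ to $z$.
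5. Node $r$ sends the other $D-m$ coordinates to $p$. The nodes $r,p,z$ then spread the sum over the free links of $H$.

The masks cancel, so the algorithm is correct.

Call a coalition $T$ *blind* if it contains none of $r,b_1,\dots,b_4$, and the law of its view of the decoder does not depend on $\rho$. For blocks of length $D$, let $\mathcal N_T\subseteq\mathcal Z_T$ be the space spanned by:

- (a) the tuples that vanish on $T$ and sum to zero on each component of $H-T$;
- (b) the changes of mask caused by changing *hidden* keys, meaning keys with no end in $T$;
- (c) if $T$ is blind, the changes of mask caused by changing $\rho^{k-1}$.

**Lemma 3.2 (Privacy criterion).** *If $\mathcal N_T=\mathcal Z_T$, Algorithm 1 is private against $T$.*

*Proof.* Let $x,x'$ agree on $T$ and have the same sum. Write each block of $x-x'$ as a sum of terms (a), (b) and (c). In the run on $x'$, translate the keys and the vectors $\rho^{k-1}$ by the amounts that produce (b) and (c). This preserves their joint uniform law.

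Condition on these variables in the two runs. The masked blocks differ by terms (a), so the flow views have equal laws by Lemma 1.1. The sum and the keys seen by $T$ are unchanged. If $T$ is not blind, the shares are unchanged too. If $T$ is blind, it sees no share, and its decoder views have equal laws.

The flow protocols and decoders use independent randomness. Hence the whole views have equal laws. □

### 3.4 A Network of Sixteen Nodes

Let $H$ consist of the paths

$$o-u_i-b_i-w_i-z\quad(i=1,\dots,4)\qquad\text{and}\qquad o-p-r.$$

Add the four links $rb_i$ to obtain $G$. The five links at $r$ cost 1, and the others are free. The nonempty coalitions are all single nodes and the four sets

$$T_j=\{u_j\}\cup\{w_i:\ i\ne j\}.$$

**Theorem 3.3 (A gap of 6/5).** *On this network, over a prime field of size at least 5, the least cost of a private linear protocol is $6d$. The least cost of a private protocol is between $5d$ and $5d+4$.*

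*Proof.* The coalition $T_j$ leaves $rb_j$ as the only link out of $U_j=\{b_j,w_j,z\}$. The coalition $\{o\}$ leaves $rp$ as the only link out of $p$. So the five links at $r$ are critical.

By Theorem 2.1, a linear protocol sends at least $d$ red messages on each of them, and at least $d$ blue messages touch $r$. The flow protocol on $G$, followed by a broadcast, attains $6d$.

For the nonlinear bound, run Algorithm 1 with $D=m=1$, $M=1$ and no key links. Route the tables through the $u_i$ and the replies through the $w_i$. The cost is $5d+4$.

The graph $H-T$ is connected unless $T$ is $\{o\}$, $\{p\}$ or some $T_j$. In these cases it has two components, and $T$ is blind by Lemma 3.1. Adding $\delta$ to $\rho$ changes the masked sum on $U_j$ by $\delta$. For $T=\{o\}$ or $\{p\}$, it changes the masked sum on the component of $r$ by $-4\delta$. Thus $\mathcal N_T=\mathcal Z_T$ in every case, and Lemma 3.2 applies.

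Finally, every private protocol sends at least $d$ symbols on each critical link. To see this, fix a view of the corresponding coalition that is possible on input zero. For $s\in\mathbb F^d$, put the inputs $s$ and $-s$ at the ends of the link, and zero elsewhere. By privacy, some run on this input gives the fixed view.

Suppose that the runs for $s\neq s'$ have the same transcript on the link. Lemma 2.3, whose proof does not use linearity, glues them into an error-free run with sum $s-s'$ and output zero. This is impossible, so the link has at least $q^d$ transcripts. □

### 3.5 All Coalitions of a Given Size

The previous example uses a chosen family of coalitions. A gap also exists in the usual threshold model.

**Theorem 3.4 (Threshold collusion).** *For every $t\ge13$ there is a network, with link costs in $\{0,1,2,3\}$, such that the following holds for every prime $q\ge1364\,t$. Against all coalitions of at most $t$ nodes, every private linear protocol costs at least $7d$, while some private protocol costs at most $(7-\frac1{24})d+O(1)$ as $d\to\infty$.*

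The difficulty is that a coalition may now see both the table and the reply of one $b_j$, and so learn its share. We add key links that protect against every such coalition. Their numbers grow geometrically, so that only four coalitions need the shares as keys, and these four are blind. The proof is in Appendix A.3.

### 3.6 Discussion

In both examples the traffic on free links is $O(d)$, for a fixed network and field. A strict gap therefore remains if these links get a small enough positive cost. The constant is large, and we do not propose Algorithm 1 for practical use. It shows that Theorem 2.1 cannot be extended to all protocols, even with perfect privacy and zero error.

## Conclusion

For linear protocols on undirected networks, the cost of privacy and the cost of delivering the sum add up. This gives the best rate that adding and subtracting noise can reach on any topology. With collusion, a nonlinear protocol can make the same symbols deliver one sum and mask the next.

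We have not determined the optimal nonlinear rate on general networks. We also do not know whether a gap exists for thresholds $1\le t\le12$, which include the setting without collusion of [2].

## A Missing Proofs

### A.1 Proof of the Upper Bound in Theorem 2.2

We may assume $|\mathbb F|>|\mathcal T|$. Otherwise, group coordinates into symbols of an extension field. This preserves linearity and the cost per coordinate.

Take a rational optimal solution $a$ and an integer $D\ge1$ such that $Da$ is integral. Let $\mathcal H$ be the multigraph with $Da_e$ copies of each link $e$.

The Tutte–Nash-Williams theorem [9, Chapter 51] says that a multigraph has $D$ disjoint spanning trees if and only if every partition $\mathcal P$ is crossed by at least $D(|\mathcal P|-1)$ edges. So each $\mathcal H-T$ has $D$ such trees. Fix them for $T=\emptyset$ and orient them towards a root $r$. Orient the other edges arbitrarily.

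**Step 1: Choose the masks.** A labelling $g$ assigns a vector $g_j\in\mathbb F^D$ to each edge of $\mathcal H$. For scalar edge values $f$, set

$$(\partial_gf)_v=\sum_{j\text{ leaving }v}g_jf_j-\sum_{j\text{ entering }v}g_jf_j.$$

We want $\partial_g$ to map the vectors supported on $\mathcal H-T$ onto $\mathcal Z_T$, for blocks of length $D$ and for every $T$.

For a single $T$, label the $i$-th tree of $\mathcal H-T$ with the $i$-th basis vector, and all other edges with zero. This labelling works. So some minor of order $\dim\mathcal Z_T$ of the restricted map is a nonzero polynomial in $g$, of degree at most one in each variable.

The product of these minors over $T$ has degree at most $|\mathcal T|<|\mathbb F|$ in each variable. It is therefore nonzero at some $g$, which we fix. Let $g^0$ be the tree labelling for $T=\emptyset$.

**Step 2: Run the protocol.** Cut the padded inputs into blocks $x^1,\dots,x^J$, where $J=\lceil d/D\rceil$. Let $f^k$ be the symbols sent on $\mathcal H$ in round $k$. In round 0, every edge carries fresh noise.

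In round $k\ge1$, the edges outside the trees carry fresh noise, and tree $i$ sums coordinate $i$ of $x^k-\partial_gf^{k-1}$ towards $r$. Thus

$$(\partial_{g^0}f^k+\partial_gf^{k-1})_v=x_v^k\qquad(v\neq r,\ 1\le k\le J).\tag{3}$$

The masks sum to zero, so $r$ learns $S$. It broadcasts $S$ along a minimum spanning tree. The cost is $(J+1)D\Lambda+d\,\mathrm{MST}$, as required.

**Step 3: Check privacy.** Every solution of (3) is a possible transcript, since the noise is arbitrary and (3) determines the tree messages from it.

Let all blocks $x^k$ lie in $\mathcal Z_T$, and set $f^J=0$. For $k=J,\dots,1$, choose $f^{k-1}$ supported on $\mathcal H-T$ such that

$$\partial_gf^{k-1}=x^k-\partial_{g^0}f^k.$$

This is possible by Step 1, because the right side lies in $\mathcal Z_T$. In the resulting run, all messages and noise at $T$ vanish, and the broadcast is zero. This proves (1). □

### A.2 Proof of Lemma 3.1

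Distinct pairs $(\rho,s)$ give words $(\rho+is)_{i=1}^4$ that differ in at least three positions. Let $\mathcal L_s$ be the set of words within Hamming distance one of a word with slope $s$. The sets $\mathcal L_s$ are disjoint.

**Construction.** Node $o$ lists each $\mathcal L_s$ in an independent uniform order. For each listed word $y$, it prepares an independent *test*. This is a family of vectors $v_{i,a}\in\mathbb F^{4q-1}$, indexed by $1\le i\le4$ and $a\in\mathbb F$. It is uniform among the families whose linear relations are exactly the multiples of

$$v_{1,y_1}+v_{2,y_2}+v_{3,y_3}+v_{4,y_4}=0.$$

The table of $b_i$ contains $(v_{i,a})_{a\in\mathbb F}$ for each test, in the listed order. The words $y$ are not sent. The reply of $b_i$ contains $v_{i,h_i}$ for each test.

**Correctness.** The four reply vectors of a test sum to zero exactly when $y=h$. This happens for one test, which belongs to the list $\mathcal L_s$. So $z$ recovers $s$.

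**Privacy.** Fix $j$. In one test, the observed vectors are $(v_{j,a})_{a\in\mathbb F}$ and the three other replies. If $y_i\ne h_i$ for some $i\ne j$, they are linearly independent, and we say the test has type $\bot$. Otherwise, their only relation says that $v_{j,y_j}$ and the three replies sum to zero, and we say the test has type $y_j$.

The law of the observed family is invariant under $\mathrm{GL}_{4q-1}(\mathbb F)$. This group acts transitively on the families with a given space of relations. Hence the law depends only on the type.

Exactly $q$ words agree with $h$ outside position $j$. All lie in $\mathcal L_s$, and there is one of each type in $\mathbb F$. All other tests have type $\bot$. Since the orders are uniform, the law of the sequence of types depends only on $s$. The tests are independent given the orders, which proves the claim. □

### A.3 Proof of Theorem 3.4

**The network.** Set $m=22t$ and $D=12m$. Take eleven disjoint cliques of $50m$ nodes, called *groups*:

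$$R,\quad Y,\quad B_1,\dots,B_4,\quad Z_1,\dots,Z_5.$$

Choose $r\in R$, $b_j\in B_j$, $z\in Z_1$ and $o\in Z_5$. A *bundle* of width $k$ between two groups is a set of $k$ new nodes, each adjacent to all nodes of both groups. For $j=1,\dots,4$, add the following bundles and key links.

| Groups | Bundle width | Number of key links | Cost of each key link |
|---|---|---|---|
| $Z_j,Z_{j+1}$ | $t+1-2j$ | none | |
| $B_j,Z_j$ | $2$ | $2^{j-1}m+t$ | $4-j$ |
| $B_j,Z_5$ | $1$ | none | |
| $B_j,R$ | none | $(12-2^{j-1})m+t$ | $1$ |
| $Y,Z_5$ | $t$ | none | |
| $Y,R$ | none | $12m+t$ | $1$ |

The key links have pairwise disjoint ends and avoid $r$ and the $b_j$. Add a node $p$ adjacent to $r$ and to $t$ nodes of $Z_5$. The cliques, the bundles and the links at $p$ form $H$. Finally, add the links $rb_j$. These four links and $rp$ cost 1, and the rest of $H$ is free.

Let $T_j$ be the union of the bundle $Z_jZ_{j+1}$, the bundle $B_jZ_5$, and the bundles $B_iZ_i$ for $i<j$. It has exactly $t$ nodes. The component $U_j$ of $H-T_j$ containing $B_j$ contains $Z_1,\dots,Z_j$ and no other group.

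**Linear protocols.** Consider six cuts:

- the cut around $U_j$ after deleting $T_j$, for $j=1,\dots,4$;
- the cut around $Y$ after deleting its bundle;
- the cut around $p$ after deleting its neighbours in $Z_5$.

The cost of each link equals the number of these cuts that contain it. By Theorem 2.1, the red messages cost at least $6d$. Every link leaving $R$ costs 1, so the blue messages cost at least $d$.

**Cost of Algorithm 1.** We need $61m+9t\le1364\,t\le q$ vectors in $\mathbb F^D$, any $D$ of them independent. Vandermonde vectors suffice.

Send the table of $b_i$ through the bundle $B_iZ_5$. Send its reply through $Z_i,Z_{i-1},\dots,Z_1$ and the bundles joining them. Then $T_j$ sees only the table of $b_j$ and the three other replies, so it is blind.

Per block, the key links cost

$$(11m+6t)+(33m+4t)+(12m+t)=56m+11t.$$

Steps 3, 4 and 5 cost $12m$, $4m$ and $11m$. The total is $83m+11t=(7-\frac1{24})D$.

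**Privacy.** Fix $T$ with $|T|\le t$. For $u,v\notin T$, write $u\sim v$ if $\mathcal N_T$ contains $a(\mathbf 1_u-\mathbf 1_v)$ for every $a\in\mathbb F^D$. This is an equivalence relation. By Lemma 3.2, it suffices to show that it has a single class.

Nodes in one component of $H-T$ are equivalent. Two classes joined by $D$ hidden keys coincide, because the vectors of these keys span $\mathbb F^D$. At most $t$ keys are not hidden.

The surviving nodes of each group lie in one class, so we may write $\sim$ between groups. Every other surviving node is adjacent to a group in $H-T$; for $p$, this holds because it has $t+1$ neighbours. Call a bundle *cut* if it is contained in $T$.

The keys always give $Y\sim R$. If the bundle $YZ_5$ is cut, it is all of $T$. The groups other than $Y$ are then connected in $H-T$, and we are done. We may therefore assume $R\sim Y\sim Z_5$.

It now suffices to show that all the $Z_i$ are equivalent, since each $B_i$ has at least $12m$ hidden keys to $R\cup Z_i$. At most one bundle $Z_jZ_{j+1}$ is cut, because $(t-5)+(t-7)>t$. If none is cut, we are done.

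Otherwise, $Z_1\sim\dots\sim Z_j$ and $Z_{j+1}\sim\dots\sim Z_5$, and $T$ has at most $2j-1$ further nodes. Suppose for a contradiction that $Z_1\not\sim Z_5$.

Let $L$ be the set of $i\le j$ whose bundle $B_iZ_i$ is not cut. For $i\in L$ we have $B_i\sim Z_1$, so the bundle $B_iZ_5$ must be cut. Counting nodes gives

$$|L|+2(j-|L|)\le2j-1.$$

Thus $L$ is nonempty. If $|L|\ge2$, these groups have at least $(8+4)m=D$ hidden keys to $R$, a contradiction.

So $L=\{l\}$. The count is then an equality, and $T$ has no other nodes. In particular, $B_i\sim Z_5$ for all $i\neq l$. Two cases remain.

- If $l<j$, the key links $B_lR$ and $B_jZ_j$ give at least $(12-2^{l-1}+2^{j-1})m\ge D$ hidden keys between the two classes.
- If $l=j$, then $T=T_j$ is blind. The key links $B_jR$ and $B_iZ_i$ for $i<j$ give at least $11m$ hidden keys between the classes. For each column $a$ of $M$, the space $\mathcal N_T$ also contains $\sum_ia(\mathbf 1_{b_i}-\mathbf 1_r)$. Since $b_i\sim r$ for $i\ne j$, it contains $a(\mathbf 1_{b_j}-\mathbf 1_r)$. These $m$ columns and $11m$ key vectors span $\mathbb F^D$.

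In both cases $Z_1\sim Z_5$, a contradiction. □
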